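\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\def\sT{{\sf T}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\de{{\rm d}}
\def\KL{{\rm KL}}
\def\Var{{\rm Var}}
\def\Dir{{\rm Dir}}
\def\Tr{{\sf Tr}}
\def\normal{{\sf N}}
\def\sE{{\sf E}}
\def\cF{{\mathcal F}}
\def\cM{{\mathcal M}}
\def\cY{{\mathcal Y}}
\def\one{{\boldsymbol 1}}
\def\eps{\varepsilon}
\def\tth{\tilde\theta}
\def\tmu{\tilde\mu}
\def\tp{\tilde p}
\def\tm{\tilde m}
\def\tr{\tilde r}
\def\tC{\widetilde C}
\def\tQ{\widetilde Q}
\def\tOm{\widetilde\Omega}

\title{A Short Proof of the Instability of Naive Mean Field\\ for Topic Models}
\author{Claude}
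\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior of a topic model is commonly approximated by a product measure. Ghorbani, Javadi and Montanari showed that this approximation can break the symmetry among topics when the data give no reason to do so. Above an explicit threshold, the symmetric critical point of the free energy has linearly many descent directions, and it is unstable for the mean field iteration.

We give a short proof of their theorem. We perturb the estimated weights in directions orthogonal to the true weights. Along these directions, both the signal and the interaction between second moments vanish exactly. The claims about the Hessian and the iteration then follow by comparing two variances, and the only random matrix input is the Marchenko--Pastur law. The same comparison shows that instability can also occur below the threshold.
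\end{abstract}

\section{Introduction}

A topic model describes $n$ documents, each a vector in $\reals^d$, as noisy mixtures of $k\ge 2$ topics. In the version studied by Ghorbani, Javadi and Montanari \cite{GJM}, the documents are the rows of
\begin{align}
X=\frac{\sqrt\beta}{d}\,WH^{\sT}+Z\, . \label{eq:model}
\end{align}
The rows $w_a$ of $W\in\reals^{n\times k}$ have the symmetric Dirichlet law $\tp_0=\Dir(\nu;k)$, the rows $h_i$ of $H\in\reals^{d\times k}$ have law $p_0=\normal(0,I_k)$, and the entries of $Z$ are $\normal(0,1/d)$. All of these are independent. As in \cite{GJM}, we fix $k$ and $\beta,\nu,\delta>0$, and let $n,d\to\infty$ with $n/d=\delta$.

Naive mean field looks for the product measure over the rows of $W$ and $H$ that is closest to the posterior in Kullback--Leibler divergence. This objective, the free energy, has an \emph{uninformative} critical point, at which every document gives mean weight $1/k$ to every topic. The main theorem of \cite{GJM} states that this point is unstable whenever an explicit quantity $L(\beta,k,\delta,\nu)$ exceeds one. As explained there, this can happen when the topics are statistically impossible to recover.

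The purpose of this paper is to give a simpler proof of that theorem. We tilt the marginal of document $a$ by an amount $y_a$, choosing $y\in\reals^n$ so that $W^{\sT}y=0$, and let the topic marginals respond by one mean field update. This choice of $y$ has two consequences.
\begin{description}
\item[The signal drops out.] We have $X^{\sT}y=Z^{\sT}y$, so only a matrix of independent Gaussians is left.
\item[The second moments drop out.] The rows of $W$ sum to one, so $\sum_a y_a=0$. The precision matrices of the topics respond only to this sum, and therefore they do not move to first order.
\end{description}
It remains to compare the variance of the response with the variance of the tilt, and their ratio is an explicit constant times $\|Z^{\sT}y\|^2/\|y\|^2$.

Section \ref{sec:criterion} explains why this comparison controls both the free energy and the iteration. Section \ref{sec:inst} states the results for topic models. Complete proofs are in the appendices.

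\subsection{Related literature}

The theorem, and the insight that the instability comes from the edge of the noise spectrum, are due to \cite{GJM}. The only earlier proof we know is the one in Appendix D.5 of that paper (we use the numbering of the arXiv version). It passes to partial Legendre transforms and splits the Hessian into a main part and a low-rank part. It treats the main part through a Schur complement and the spectrum of a deformed Wishart matrix, and restores the low-rank part by interlacing. The iteration is handled by a separate lemma on alternating minimization, based on the implicit function theorem. As written, that argument exhibits any fixed number of negative eigenvalues. The proof below needs no Legendre transform, Schur complement, interlacing or implicit function theorem, and it gives the linear count and the uniform bound directly.

Our Lemma \ref{lem:criterion} is an elementary form of known ideas. The link between the Hessian and the Jacobian, including the symmetrization by a matrix square root, appears for strongly convex blocks in \cite[Lemma A.1]{GJM}. Linearizing the mean field equations through covariances of sufficient statistics is the basis of linear response methods \cite{GBJ}. A correlation between the two blocks is known to govern the convergence of the two-block Gibbs sampler \cite{LWK} and of two-block coordinate ascent variational inference \cite{BPY}.

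Among later works on mean field iterations, \cite{DGM} relates coordinate ascent for Bayesian PCA to the power method, and \cite{Pati} studies the spectral radius of the Jacobian in sparse regression. These concern different models.

\subsection{Notations}

We write $\one_k$ for the all-ones vector, $J_k=\one_k\one_k^{\sT}$, and $P_\perp=I_k-J_k/k$. Vectors, matrices and tuples of these carry the Euclidean (Frobenius) inner product and norm. The spectral radius of $A$ is $\rho(A)$. The index of a critical point is the number of negative eigenvalues of the Hessian there. `With high probability' means with probability tending to one.

\section{A simple criterion: bilinear free energies}
\label{sec:criterion}

Consider an exponential family $p_\theta(\de x)=e^{\<\theta,T(x)\>-\Phi(\theta)}p(\de x)$, where $p$ is a probability measure and $\theta$ ranges over an open subset of a Euclidean space on which $\Phi$ is finite. Let $\mu(\theta)=\nabla\Phi(\theta)$ and $C(\theta)=\nabla^2\Phi(\theta)$ be the mean and covariance of $T$. Take a second such family, marked with tildes. Given a linear map $K$, define a free energy and an iteration map by
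\begin{align}
\cF(\theta,\tth)&=\KL(p_\theta\|p)+\KL(\tp_{\tth}\|\tp)-\<\tmu(\tth),K\mu(\theta)\>\, ,\label{eq:generalF}\\
\cM(\theta)&=K^{\sT}\tmu\big(K\mu(\theta)\big)\, .
\end{align}
We call $(\theta^*,\tth^*)$ a \emph{fixed point} if $\tth^*=K\mu(\theta^*)$ and $\theta^*=K^{\sT}\tmu(\tth^*)$.

\begin{lemma}\label{lem:criterion}
Let $(\theta^*,\tth^*)$ be a fixed point, and write $C=C(\theta^*)$, $\tC=\tC(\tth^*)$. At this point $\nabla\cF=0$ and $\nabla^2_{\theta\theta}\cF=C$. Further, for any vector $v$, setting $u=K^{\sT}\tC v$, we have
\begin{align}
\big\<(u,v),\nabla^2\cF(\theta^*,\tth^*)\,(u,v)\big\>&=\<v,\tC v\>-\<u,Cu\>\, ,\label{eq:hess}\\
\rho\big(D\cM(\theta^*)\big)\,\<v,\tC v\>&\ge\<u,Cu\>\, .\label{eq:jac}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app:criterion}. Here $u$ is the first-order response of $\theta$ to a perturbation $v$ of $\tth$. If the variance $\<u,Cu\>$ of the response exceeds the variance $\<v,\tC v\>$ of the perturbation, then $\cF$ has a direction of negative curvature and $\cM$ is unstable. The covariances are allowed to be singular.

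\section{Instability for topic models}
\label{sec:inst}

\subsection{Naive mean field free energy and iteration}

Following \cite{GJM}, we parametrize the marginals of $h_i$, $i\le d$, and of $w_a$, $a\le n$, as
\begin{align}
p_i(\de h)\propto e^{\<m_i,h\>-\<h,Q_ih\>/2}\,p_0(\de h)\, ,\qquad
\tp_a(\de w)\propto e^{\<\tm_a,w\>-\<w,\tQ_aw\>/2}\,\tp_0(\de w)\, ,\label{eq:marginals}
\end{align}
with $Q_i,\tQ_a$ symmetric and $I_k+Q_i\succ0$. Let $r_i\in\reals^k$, $\Omega_i\in\reals^{k\times k}$ be the first and second moments of $p_i$, and let $\tr_a,\tOm_a$ be those of $\tp_a$. Expanding the Gaussian likelihood, the divergence of the product measure from the posterior is, up to a constant,
\begin{align}
\cF=\sum_{i}\KL(p_i\|p_0)+\sum_{a}\KL(\tp_a\|\tp_0)-\sqrt\beta\sum_{a,i}X_{ai}\<\tr_a,r_i\>+\frac{\beta}{2d}\sum_{a,i}\<\tOm_a,\Omega_i\>\, .\label{eq:F}
\end{align}

This has the form (\ref{eq:generalF}), with each row $x$ of $H$ or $W$ contributing the sufficient statistic $(x,-xx^{\sT}/2)$. Namely $\theta=(m_i,Q_i)_{i\le d}$ and $\mu=(r_i,-\Omega_i/2)_{i\le d}$, likewise with tildes, and
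\begin{align}
(K\mu)_a=\Big(\sqrt\beta\sum_iX_{ai}r_i\, ,\ \frac\beta d\sum_i\Omega_i\Big)\, ,\qquad
(K^{\sT}\tmu)_i=\Big(\sqrt\beta\sum_aX_{ai}\tr_a\, ,\ \frac\beta d\sum_a\tOm_a\Big)\, .\label{eq:K}
\end{align}
These are the two half-steps of the naive mean field iteration. The map $\cM$ takes values in the subspace $\{Q_1=\dots=Q_d\}$, and its restriction to that subspace is the map $\cM_X(m,Q)$ of \cite{GJM}. Hence $D\cM$ and $D\cM_X$ have the same nonzero eigenvalues at a fixed point.

\subsection{Uninformative fixed point}

Let $\pi_t(\de w)\propto e^{-t\|w\|^2/2}\tp_0(\de w)$ and $\sE(t;\nu)=\int w_1^2\,\pi_t(\de w)$. This probability measure is exchangeable and $\<\one_k,w\>=1$ on its support. Its mean is therefore $\one_k/k$, and its covariance is
\begin{align}
s(t)\,P_\perp\, ,\qquad s(t)=\frac{k}{k-1}\Big\{\sE(t;\nu)-\frac1{k^2}\Big\}>0\, .
\end{align}
Fix any solution $q_1^*\ge0$ of the first equation below, and define $q_2^*$ by the second:
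\begin{align}
q_1^*=\beta\delta\,s\Big(\frac{\beta}{1+q_1^*}\Big)\, ,\qquad q_2^*=\frac{\beta\delta-kq_1^*}{k^2}\, .\label{eq:q}
\end{align}
A solution exists because $s(\,\cdot\,)$ is continuous, positive and bounded. From now on, $\pi$ and $s$ stand for $\pi_t$ and $s(t)$ at $t=\beta/(1+q_1^*)$. The \emph{uninformative point} $(\theta^*,\tth^*)$ is given by
\begin{align}
m_i^*=\frac{\sqrt\beta}{k}(X^{\sT}\one_n)_i\,\one_k\, ,\qquad Q_i^*=Q^*=q_1^*I_k+q_2^*J_k\, ,\qquad \tth^*=K\mu(\theta^*)\, .
\end{align}

\begin{lemma}\label{lem:fixed}
The uninformative point is a fixed point. At this point $\tp_a=\pi$ for every $a$, and every $p_i$ is Gaussian with covariance $\Sigma=(I_k+Q^*)^{-1}$, which acts on $\one_k^\perp$ as multiplication by $1/(1+q_1^*)$.
\end{lemma}

This corresponds to \cite[Lemma 3.2]{GJM}. We verify it directly in Appendix \ref{app:fixed}.

\begin{remark}
The definition of $\sE$ is printed in \cite{GJM} without the factor $1/2$ in the exponent. That factor is forced by (\ref{eq:marginals}) if the point is to be critical, and it is present in the computations of Appendices D.4 and D.5 there. Also, adding multiples of $\one_k$ to $\tm_a$, or of $J_k$ to $\tQ_a$, does not change $\tp_a$, so the values of these components play no role.
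\end{remark}

\subsection{Instability}

We can now state Theorem 2 of \cite{GJM}.

\begin{theorem}[Ghorbani, Javadi, Montanari]\label{thm:main}
Let
\begin{align}
L=\frac{\beta(1+\sqrt\delta)^2}{1+q_1^*}\left(\frac{q_1^*}{\delta\beta}+k\left[\frac{q_2^*}{1+q_1^*+kq_2^*}\Big(\frac1{\delta\beta}+\frac1k\Big)-\frac1{k^2}\right]_+\right).\label{eq:L}
\end{align}
If $L>1$, there are constants $\eps_1,\eps_2>0$ for which the following hold with high probability.
\begin{itemize}
\item[$(a)$] The uninformative point is a saddle of $\cF(m,\tm,Q,\tQ)$, and at least $n\eps_1$ eigenvalues of the Hessian there are at most $-\eps_2$. In particular, the index is at least $n\eps_1$ and $\lambda_{\min}(\nabla^2\cF)\le-\eps_2$.
\item[$(b)$] The Jacobian $D\cM_X(m^*,Q^*)$ has spectral radius larger than one.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. Its descent directions leave all the $Q_i$, $\tQ_a$ and $\<\one_k,\tm_a\>$ unchanged. The conclusion is therefore the same if one imposes $Q_i=Q$ and $\tQ_a=\tQ$, or freezes the redundant components of $\tm_a$ and $\tQ_a$.

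The authors of \cite{GJM} expected the condition $L>1$ to be tight. A second choice of $y$ in the same computation shows that this cannot hold for all parameters, see Appendix \ref{app:nottight}. This fact is not used in the proof of the theorem.

\begin{proposition}\label{prop:nottight}
Let $k=60$, $\delta=1$, $\beta=15$, and let $\nu>0$ be small enough. Then $L<1$. Nevertheless, for every $n=d$ and every $X$, the uninformative point is a saddle and $\rho(D\cM_X(m^*,Q^*))>1$.
\end{proposition}

\section{Discussion}

The proof of Theorem \ref{thm:main} makes no use of the distribution of the true factors. It applies to any $W$ and $H$ that are independent of $Z$ and satisfy $W\one_k=\one_n$, including $H=0$. The descent directions are built from the noise, and their weight components are exactly orthogonal to the true weights. This gives a concrete form to the message of \cite{GJM} that naive mean field can mistake noise for topics.

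The instability of Proposition \ref{prop:nottight} has a different origin. All documents shift their weights in the same direction, and the feedback passes through the second moments. This is reminiscent of the pruning of components in variational mixture models \cite{CB}. It does not conflict with the simulations reported in \cite{GJM} for $k\in\{2,3\}$ and $\nu=1$. We do not determine the exact region of stability.

\appendix

\section{Proof of Lemma \ref{lem:criterion}}
\label{app:criterion}

The gradient of $\KL(p_\theta\|p)=\<\theta,\mu(\theta)\>-\Phi(\theta)$ is $C(\theta)\theta$. Hence
\begin{align*}
\nabla_\theta\cF=C(\theta)\big[\theta-K^{\sT}\tmu(\tth)\big]\, ,\qquad
\nabla_{\tth}\cF=\tC(\tth)\big[\tth-K\mu(\theta)\big]\, .
\end{align*}
Both brackets vanish at a fixed point. So the point is critical, and only the derivatives of the brackets contribute to the Hessian:
\begin{align*}
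\nabla^2\cF(\theta^*,\tth^*)=\begin{pmatrix}C&-CK^{\sT}\tC\\-\tC KC&\tC\end{pmatrix}.
\end{align*}
For $u=K^{\sT}\tC v$, the quadratic form at $(u,v)$ is $\<u,Cu\>-2\<u,Cu\>+\<v,\tC v\>$, which is (\ref{eq:hess}).

By the chain rule, $D\cM(\theta^*)=(K^{\sT}\tC^{1/2})(\tC^{1/2}KC)$. Exchanging the two factors preserves the nonzero eigenvalues and gives the symmetric matrix $S=\tC^{1/2}KCK^{\sT}\tC^{1/2}$. Now (\ref{eq:jac}) follows from $\<u,Cu\>=\<\tC^{1/2}v,S\,\tC^{1/2}v\>\le\rho(S)\<v,\tC v\>$. \qed

\section{Naive mean field: Proofs}

\subsection{Proof of Lemma \ref{lem:fixed}}
\label{app:fixed}

By (\ref{eq:q}),
\begin{align}
Q^*=\beta\delta\Big(sP_\perp+\frac{J_k}{k^2}\Big)=\beta\delta\,\E_\pi[ww^{\sT}]\succeq0\, .\label{eq:Qstar}
\end{align}
Thus $p_i=\normal(\Sigma m_i^*,\Sigma)$, where $\Sigma=(I_k+Q^*)^{-1}$ belongs to $(1+q_1^*)^{-1}I_k+\reals J_k$. It follows that $r_i\in\reals\one_k$ and $\Omega_i\in(1+q_1^*)^{-1}I_k+\reals J_k$. The first formula in (\ref{eq:K}) gives
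\begin{align*}
\tm_a^*\in\reals\one_k\, ,\qquad \tQ_a^*\in\frac{\beta}{1+q_1^*}I_k+\reals J_k\, .
\end{align*}
Since $\<\one_k,w\>=1$ on the simplex, $\tp_a=\pi$. Substituting $\tr_a=\one_k/k$ and (\ref{eq:Qstar}) in the second formula in (\ref{eq:K}), we get $K^{\sT}\tmu(\tth^*)=\theta^*$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

By (\ref{eq:q}), $1+q_1^*+kq_2^*=1+\beta\delta/k$. The square bracket in (\ref{eq:L}) therefore contains $q_2^*/(\delta\beta)-1/k^2=-s/k<0$, and
\begin{align}
L=\kappa\,(1+\sqrt\delta)^2\, ,\qquad \kappa\equiv\frac{\beta s}{1+q_1^*}\, .\label{eq:kappa}
\end{align}
Since $L>1$, we can fix $\tau$ with $1/\kappa<\tau<(1+\sqrt\delta)^2$.

\paragraph{The two variances.}
Fix a unit vector $e\in\reals^k$ orthogonal to $\one_k$. For $y\in\reals^n$, let $v=(y_ae,0)_{a\le n}$: this moves $\tm_a$ by $y_ae$ and leaves $\tQ_a$ unchanged. All the $\tp_a$ equal $\pi$, and $\E_\pi\<e,w\>=0$. Hence $(\tC v)_a=y_a\,(se,-B/2)$, where $B=\E_\pi[\<e,w\>\,ww^{\sT}]$ does not depend on $a$. By (\ref{eq:K}), the response $u=K^{\sT}\tC v$ is
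\begin{align}
u_i=\Big(\sqrt\beta\,s\,(X^{\sT}y)_i\,e\, ,\ \frac\beta d\,\<\one_n,y\>\,B\Big)\, .\label{eq:response}
\end{align}
If $\<\one_n,y\>=0$, the second component vanishes. Since $\Var_\pi\<e,w\>=s$ and $\Var_{p_i}\<e,h\>=1/(1+q_1^*)$, we then have
\begin{align}
\<v,\tC v\>=s\,\|y\|^2\, ,\qquad \<u,Cu\>=s\kappa\,\|X^{\sT}y\|^2\, .\label{eq:variances}
\end{align}

\paragraph{The choice of $y$.}
Choose, as a measurable function of $W$, a matrix $U\in\reals^{n\times(n-k)}$ with orthonormal columns and $U^{\sT}W=0$. Then
\begin{align*}
U^{\sT}\one_n=U^{\sT}W\one_k=0\, ,\qquad G\equiv U^{\sT}X=U^{\sT}Z\, .
\end{align*}
As $Z$ is independent of $W$, the $(n-k)\times d$ matrix $G$ has i.i.d.\ $\normal(0,1/d)$ entries. By the Marchenko--Pastur theorem \cite{MP}, the empirical spectral distribution of $GG^{\sT}$ converges weakly, in probability, to a deterministic law that has a positive density on $\big((1-\sqrt\delta)^2,(1+\sqrt\delta)^2\big)$. Let $2\eps_1>0$ be the mass this law gives to $(\tau,\infty)$. With high probability, at least $n\eps_1$ eigenvalues of $GG^{\sT}$ exceed $\tau$. Applying $U$ to the span of their eigenvectors, we obtain a subspace $\cY\subseteq\reals^n$ such that
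\begin{align*}
\dim\cY\ge n\eps_1\, ,\qquad \<\one_n,y\>=0\ \text{ and }\ \|X^{\sT}y\|^2\ge\tau\|y\|^2\ \text{ for all }y\in\cY\, .
\end{align*}

\paragraph{Conclusion.}
Take a unit vector $y\in\cY$ and set $x=\|X^{\sT}y\|^2\ge\tau$. By (\ref{eq:jac}) and (\ref{eq:variances}), the spectral radius of the Jacobian is at least $\kappa x\ge\kappa\tau>1$. This proves $(b)$.

By (\ref{eq:hess}), (\ref{eq:response}) and (\ref{eq:variances}),
\begin{align*}
\frac{\<(u,v),\nabla^2\cF\,(u,v)\>}{\|u\|^2+\|v\|^2}=-s\,\frac{\kappa x-1}{1+\beta s^2x}\le-s\,\frac{\kappa\tau-1}{1+\beta s^2\tau}\equiv-\eps_2<0\, ,
\end{align*}
because $(\kappa x-1)/(1+\beta s^2x)$ increases with $x$. The map $y\mapsto(u,v)$ is linear and injective, so this bound on the Rayleigh quotient holds on a subspace of dimension at least $n\eps_1$. By the min-max principle, at least $n\eps_1$ eigenvalues of the Hessian are at most $-\eps_2$. The Hessian also has a positive eigenvalue, since its diagonal block $C$ is a nonzero covariance matrix. This proves $(a)$. \qed

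\subsection{Proof of Proposition \ref{prop:nottight}}
\label{app:nottight}

Take $y=\one_n$ in (\ref{eq:response}). Then $\<v,\tC v\>=ns$, and the matrix component of each $u_i$ is $A=\beta\delta B$. For $h\sim\normal(r,\Sigma)$ and any $b\in\reals^k$,
\begin{align*}
\Var\Big(\<b,h\>-\frac12\<h,Ah\>\Big)=\|\Sigma^{1/2}(b-Ar)\|^2+\frac12\Tr(A\Sigma A\Sigma)\ge\frac{\|P_\perp AP_\perp\|^2}{2(1+q_1^*)^2}\, ,
\end{align*}
where we used $\Sigma\succeq P_\perp/(1+q_1^*)$. Summing over $i\le d$ gives
\begin{align*}
\frac{\<u,Cu\>}{\<v,\tC v\>}\ge R\equiv\frac{\beta^2\delta\,\|P_\perp BP_\perp\|^2}{2s\,(1+q_1^*)^2}\, ,
\end{align*}
and $R$ depends on neither $n$ nor $X$.

As $\nu\to0$, $\Dir(\nu;k)$ converges weakly to the uniform law on the vertices of the simplex. So does $\pi$, because its density with respect to $\Dir(\nu;k)$ is proportional to a function between $1$ and $e^{\beta(1-\|w\|^2)/2}$, and the latter equals one at the vertices. Hence $s\to1/k$, $q_1^*\to\beta\delta/k$ and $B\to{\rm diag}(e)/k$. Using $\|P_\perp{\rm diag}(e)P_\perp\|^2=1-2/k$ and (\ref{eq:kappa}), we find for the stated parameters
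\begin{align*}
R\to\frac{\beta^2\delta\,(k-2)}{2(k+\beta\delta)^2}=\frac{29}{25}\, ,\qquad
L\to\frac{\beta(1+\sqrt\delta)^2}{k+\beta\delta}=\frac45\, .
\end{align*}
Thus $L<1<R$ for small $\nu$, and the claim follows from Lemma \ref{lem:criterion}. \qed

\end{document}
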